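# The Limits of Loss Adjustment for Imbalanced Classification under Overparameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Reweighting stops working when a classifier is trained far past zero training error. Several losses have been designed to repair this, notably the vector-scaling (VS) loss, and each has been analyzed separately. We determine what the whole approach can achieve for linear classifiers, on data with an arbitrary finite-dimensional signal and high-dimensional Gaussian noise. First, we find the exact limiting set of subgroup errors attained by interpolating solutions of *all* convex objectives, including non-separable objectives and objectives chosen after seeing the data. Second, for Gaussian subgroups we identify an optimal family of losses, with two parameters per subgroup. It strictly improves on every tuning of the VS-loss, on every subgroup where that loss beats chance. Third, we show that no convex objective can upweight the covariance of a rare subgroup, and that correcting a label imbalance can require dimension of order $n^2/n_{\rm minority}$. Finally, we give a distribution on which every interpolating solution of every objective, *convex or not*, is at best near chance on the minority, at every overparameterization ratio. On that distribution undersampling is nearly perfect when the signal is strong, and so is a simple interpolating algorithm when the dimension is large.

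## 1 Introduction

### 1.1 Motivation and contributions

One can respond to imbalanced data by changing the data or by changing the loss. Changing the loss is attractive because it discards nothing. However, loss weights have no effect in the terminal phase of training (TPT), when the training set is already fitted [BL19, SRKL20].

Kini, Paraskevas, Oymak and Thrampoulidis [KPOT21] showed that multiplicative logit adjustments survive this phase. Their VS-loss leads to a cost-sensitive or group-sensitive SVM (CS-SVM, GS-SVM), whose errors they computed on Gaussian mixtures. They also found that undersampling had a smaller worst-group error on Waterbirds, and they left better tuning to future work.

This raises three questions about loss design itself. *Which subgroup errors can any loss achieve in the TPT? Which loss is best? Can a loss always do what undersampling does?* We answer them for linear models with more parameters than samples.

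- **The exact achievable region.** Two equations describe all subgroup errors that convex objectives can attain while interpolating (Theorem 1). The result holds on a single high-probability event, simultaneously for all objectives and all tunings.
- **An improved loss.** For Gaussian subgroups, a quadratic loss with nonnegativity constraints on the margins is optimal. The GS-SVM is strictly dominated whenever it beats chance on all subgroups (Theorem 2).
- **Two barriers for rare subgroups.** A convex objective can amplify the mean of a rare subgroup, but not its covariance. Amplifying even the mean requires $d\gtrsim n^2/n_g$, where $n_g$ is the subgroup's sample size (Corollaries 1–3).
- **No objective replaces undersampling.** On one distribution all objectives fail, without any convexity assumption, although a good interpolator can be computed efficiently (Theorem 3).

### 1.2 Connections to related literature

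**Loss adjustments.** Positive results in the TPT concern particular losses, such as margin adjustments [KPOT21, BWT22, MC25, LZZ25] and polynomial tails [WCHH22]. Negative results concern reweighting [SRKL20, ZDKR22] and class-dependent temperatures [MC25]. The work [CAAL22] separates undersampling from the unadjusted SVM, and [STS25] optimizes weights for $d<n$. We quantify over all objectives.

**Limits of interpolation.** The closest impossibility result is due to Wald, Yona, Shalit and Carmon [WYSC22]. In their model, no algorithm that interpolates with a prescribed margin can learn an invariant classifier, for information-theoretic reasons. Our obstruction is different. We require no positive margin, we test on the training subgroups themselves, and good interpolators *are* learnable. What fails is selecting one through an objective. Typical interpolators are studied in [CE26].

Dependence on a minority only through its mean was discovered by Owen [Owe07] for unweighted logistic regression in fixed dimension. In that setting weights remove the effect.

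**Sharp asymptotics and optimal losses.** Fixed-point equations for a single convex loss on Gaussian mixtures are well established [MKL+20, LSG+21, LZZ25], and ours have the same form. Optimizing such equations over losses goes back to [BBEY13]; see also [TPT20], and [CM22] for symmetric convex penalties in regression. New here are the simultaneous characterization, its converse, and the consequences of interpolation for subgroups.

Our proof uses Gordon's inequality [Gor85, TOH15], one application of which is a conditional version of a projection bound in [MZ22]. Rewarding the average margin, as our optimal loss does, was advocated in [ZZ14].

## 2 Problem setup

**Data.** We observe $n$ i.i.d. triples $(x_i,y_i,g_i)$ with $y_i\in\{\pm1\}$. The index $g$ ranges over finitely many *subgroups*, which are classes or class–group pairs, with priors $p_g>0$. The signed features are

$$
y\,x=(Ms,\ z)\in\mathbb R^k\times\mathbb R^d,\qquad s\mid g\sim P_g,\qquad z\sim\mathcal N(0,I_d)\ \text{ independent of }(g,s). \tag{1}
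$$

Each $P_g$ is an arbitrary distribution with finite second moment, mean $\mu_g$ and covariance $\Sigma_g$. The number $M>0$ sets the signal strength.

The isotropic Gaussian mixtures of [KPOT21] have $M=1$ and $P_g=\mathcal N(\mu_g,I_k)$. An intercept is treated as a constant feature, so it counts toward the norm.

**Fairness metrics.** Write a linear classifier as $w=(\theta/M,v)$ and put $q=\|v\|$. With $G\sim\mathcal N(0,1)$ independent of $(g,s)$, its subgroup errors are

$$
\mathcal R_g=\mathbb P\{\theta^\top s+qG\le0\mid g\}.
$$

Balanced error, worst-group error and the difference of equal opportunity are all functions of $(\mathcal R_g)_g$. We write $\mathbb E_g$ for expectation given $g$, and $Q$ for the standard normal tail.

**Learning regime.** We let $n,d\to\infty$ with $d/n\to\gamma>1$, keeping everything else fixed. Let $X$ be the matrix with rows $y_ix_i^\top$. The training margins are $m=Xw$. We say that $w$ *interpolates* if $m_i\ge0$ for all $i$.

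### 2.1 Algorithms

An **objective** is a function $\mathcal L:\mathbb R^n\to(-\infty,\infty]$ of the margins that is invariant under permutations within subgroups. It may be chosen after seeing the data.

A nonzero $w$ is a **solution** of $\mathcal L$ if

$$
\|w'\|<\|w\|\quad\Longrightarrow\quad \mathcal L(Xw')>\mathcal L(Xw).
$$

Nonzero minimizers with weight decay are solutions. So are nonzero minimum-norm minimizers, over a ball or over the whole space.

Convex objectives include:

- weighted cross-entropy, the VS-loss and convex losses with polynomial tails;
- square losses and label smoothing;
- the combination of any of these with group distributionally robust optimization;
- the constraints $m_i\ge\delta_{g_i}>0$ of the GS-SVM, which is the TPT limit of the VS-loss [KPOT21].

General objectives also include bounded losses and arbitrary fairness penalties on the subgroup distributions of the logits. Undersampling is not an objective, because it treats members of one subgroup differently.

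Let $\mathcal W_n$ be the set of directions $w/\|w\|$ of interpolating solutions of all objectives. Let $\mathcal W_n^{\rm cvx}\subseteq\mathcal W_n$ be the corresponding set for convex objectives.

## 3 Insights on loss adjustments

The first step removes the objective from the problem. Call $w$ **ordered** if $w=X^\top\alpha/n$ for some $\alpha\in\mathbb R^n$ satisfying

$$
(\alpha_i-\alpha_j)(m_i-m_j)\le0\qquad\text{whenever }g_i=g_j. \tag{2}
$$

Thus, within a subgroup, examples with smaller margins have larger coefficients.

**Lemma 1 (Solutions without losses).** *Let $X$ have full row rank and let $w\ne0$.*

*(a) $w$ solves some objective if and only if no vector of smaller norm has the same margins up to a permutation within subgroups.*

*(b) $w$ solves some convex objective if and only if it is ordered.*

*With the origin added, both sets of solutions are closed cones.*

Closedness means that $\mathcal W_n^{\rm cvx}$ contains every interpolating limit direction of the regularization path of a convex objective.

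It also covers gradient descent. Suppose descent with a sufficiently small constant step, on a smooth, convex, nonnegative function with unattained infimum, converges in direction. Then the norm-constrained minimizers converge to the same direction [JDST20, Section 2].

## 4 Generalization analysis and fairness tradeoffs

### 4.1 What can convex objectives achieve?

Call $\psi:\mathbb R\to\mathbb R$ **admissible** if it is nonincreasing, $1$-Lipschitz, and satisfies $\psi(t)\ge-t$. Given $\theta\in\mathbb R^k$, $q>0$ and admissible functions $\psi_g$, set

$$
T=\theta^\top s+qG,\qquad a_g=\mathbb E_g\,\psi_g(T),\qquad b_g=-\mathbb E_g\,\psi_g'(T)\in[0,1],\qquad b=\sum_gp_gb_g .
$$

We call $(\theta,q,\psi)$ a **state** if

$$
\lambda\,\theta=\mathbb E[\psi_g(T)\,s],\qquad \gamma q^2=\mathbb E[\psi_g(T)^2],\qquad\text{where }\lambda=\frac{\gamma-b}{M^2}. \tag{3}
$$

Here $T$ is a test margin, and $\psi_g(T)$ is the amount by which training on an example moves its margin. States can be rescaled by $(\theta,q,\psi)\mapsto(c\theta,cq,c\psi(\cdot/c))$ for $c>0$. Define

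$$
\mathcal A=\{(\theta,q):\ (\theta,q,\psi)\text{ is a state for some }\psi,\ \ \|\theta\|^2/M^2+q^2=1\}.
$$

**Theorem 1 (The achievable region).**

*(a) The Hausdorff distance between $\{(\theta,q):w\in\mathcal W_n^{\rm cvx}\}$ and $\mathcal A$ tends to zero in probability.*

*(b) Let $\ell_g$ be closed proper convex losses that equal $+\infty$ on $(-\infty,0)$ and are not all minimized at $0$. For the minimizer of*

$$
\tfrac12\|w\|^2+\tfrac1n\sum_i\ell_{g_i}(m_i), \tag{4}
$$

*the pair $(\theta,q)$ converges in probability to that of a state with $t+\psi_g(t)=\operatorname{prox}_{(\gamma-b)\ell_g}(t)$. Every state arises in this way.*

By (3) and Cauchy–Schwarz, $q$ is bounded away from zero on $\mathcal A$. Hence the achievable error vectors $(\mathcal R_g)_g$ also converge in Hausdorff distance. For any continuous fairness metric, the best value over all convex objectives therefore converges to its infimum over $\mathcal A$.

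Part (b) shows that coupling the examples, or choosing the objective from the data, gains nothing asymptotically. The GS-SVM is the single choice $\psi_g(t)=(\delta_g-t)_+$.

### 4.2 Is the VS-loss the best loss?

Suppose $P_g=\mathcal N(\mu_g,\Sigma_g)$ with $\Sigma_g\succeq0$. By Gaussian integration by parts, the first equation in (3) becomes

$$
\Big(\lambda I+\sum_gp_gb_g\Sigma_g\Big)\theta=\sum_gp_ga_g\mu_g. \tag{5}
$$

The errors are $\mathcal R_g=Q\big(\theta^\top\mu_g/\sqrt{\theta^\top\Sigma_g\theta+q^2}\big)$. Consider the program

$$
\min_w\ \tfrac12\|w\|^2+\tfrac1n\sum_i\Big(\tfrac12\omega_{g_i}m_i^2-\nu_{g_i}m_i\Big)\quad\text{subject to } m_i\ge0\ \text{ for all }i, \tag{6}
$$

with $\omega_g\ge0$ and $\nu_g\in\mathbb R$. As a limiting case, we allow the margins of a subgroup to be fixed at a common nonnegative value.

**Theorem 2 (Optimal losses).** *Let the subgroups be Gaussian, and let $(\theta,q,\psi)$ be a state with $\theta\neq0$.*

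*(a) Some instance of (6) has limit $(\theta,q^\circ)$ with $q^\circ\le q$.*

*(b) If the state is that of a GS-SVM, then $q^\circ<q$. This instance has strictly smaller limiting error on every subgroup on which the GS-SVM has limiting error below $1/2$.*

*(c) If $M=1$ and all $\Sigma_g=I$, both claims hold with $\omega_g=0$.*

With $\omega_g=0$, program (6) projects a weighted sum of the empirical subgroup means onto the cone of interpolators. It maximizes an average margin rather than the smallest one.

The gain can be substantial. Take class means $\pm\mu$ with $\|\mu\|\to0$ and $\gamma\downarrow1$, and treat the classes symmetrically. Solving (3) gives $\theta^\top\mu/\|w\|\approx0.68\|\mu\|^2$ for the SVM, against $0.95\|\mu\|^2$ for (6).

### 4.3 What can a loss do for a rare subgroup?

**Corollary 1 (Two barriers).** *For arbitrary $P_g$, the contribution of subgroup $g$ to the first equation in (3) is*

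$$
p_g\mathbb E_g[\psi_g(T)s]=p_ga_g\mu_g+e_g,\qquad \|e_g\|\le p_g\|\Sigma_g\|\,\|\theta\|,\qquad |p_ga_g|\le\sqrt{\gamma p_g}\;q .
$$

So everything about a subgroup other than its mean enters with weight at most its training frequency, whatever the loss. Even its mean can have an effect comparable to the noise level $q$ only if $\gamma p_g\gtrsim1$. Each barrier causes failure on Gaussian data.

**Corollary 2 (The covariance cannot be upweighted).** *Let $P_1=\mathcal N(\mu,I)$ and $P_2=\mathcal N(\mu,\Sigma)$, with $\mu\ne0$, $\Sigma\succ0$ and $p_2=p$. For all $\gamma>1$ and $M>0$, every point of $\mathcal A$ satisfies*

$$
\mathcal R_2\ge Q\big(\|\mu\|^2/\sqrt{\mu^\top\Sigma\mu}\big)-C(\mu,\Sigma)\,p .
$$

For example, take $\mu=(r,0)$ and $\Sigma=I+h^2uu^\top$ with $u=(1,-1)$. As $p\to0$, the bound tends to $Q(r/\sqrt{1+h^2})$, which is near $1/2$ for large $h$. The classifier with $\theta=(1,1)$ and $q=0$ has error $Q(r/\sqrt2)$ on both subgroups.

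**Corollary 3 (A threshold for label imbalance).** *Let $x=(M,Mu,z)$ with $u\mid y\sim\mathcal N(y\mu,1)$, $\mu>0$ and $\mathbb P\{y=+1\}=\pi$. Let $\pi\to0$, allowing $\gamma>1$ and $M^2\ge\gamma/\pi$ to vary with $\pi$. The infimum of the balanced error over $\mathcal A$ tends to*

$$
\tfrac12\quad\text{if }\gamma\pi\to0,\qquad\qquad\text{the Bayes value }Q(\mu)\quad\text{if }\gamma\pi\to\infty .
$$

*The limiting balanced error of the undersampled SVM tends to $Q(\mu)$ in both cases.*

Here and below, undersampling keeps each majority example independently, with the probability that equalizes the expected sample sizes. The threshold $\gamma\pi\asymp1$ is the same as $d\asymp n^2/n_+$, where $n_+$ is the size of the minority class.

## 5 Loss adjustments vs undersampling

One might hope that a nonconvex objective escapes these barriers. In general, none does.

Take a majority group and a minority group, with priors $1-p$ and $p$ and signal laws $P_1$ and $P_2$. The label is uniform and independent of the group and the signed features. Objectives may treat all four class–group pairs differently.

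**Theorem 3 (No objective replaces undersampling).** *For every $\varepsilon\in(0,1/4)$ there are two-point distributions $P_1,P_2$ on $\mathbb R^2$ and constants $p_0,\gamma_0>0$ with the following properties. For any fixed $p\le p_0$, $\gamma>1$ and $M>0$, with probability tending to one:*

*(a) Every $w\in\mathcal W_n$ has minority error at least $1/2-\varepsilon$.*

*(b) If $M\ge\sqrt\gamma/p$, the undersampled SVM has error at most $\varepsilon$ on both groups.*

*(c) If also $\gamma\ge\gamma_0$, keeping the $\theta$ from (b) and refitting $v$ by least squares gives an interpolator of the full sample with error at most $\varepsilon$ on both groups.*

In the construction, the majority contains a few exceptional examples that conflict with the minority. A classifier that serves the minority must memorize these exceptions, which costs norm.

Tilting $\theta$ toward the exceptions saves some of that cost, but it spreads out the minority's scores. The key step shows that, after permuting margins within subgroups, this spreading costs only $O(p)$. No objective can detect the permutation, so the tilted classifier has the same objective value and a smaller norm.

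## 6 Concluding remarks

For linear interpolators in model (1), Theorem 1 determines what convex loss design can achieve, and Theorem 2 says which losses to use on Gaussian subgroups. Theorem 3 shows that a universal remedy must use something else. The options include leaving training errors, changing the norm or the features, and distinguishing between members of a subgroup.

The results have limits. The exact region is proved for convex objectives, isotropic Gaussian noise and $\gamma>1$. Theorem 3 concerns solutions as defined in Section 2.1, so it does not cover finite-time iterates or merely local minima. We make no claim about learned features.

## Organization of the supplementary material

1. Section A proves Lemma 1.
2. Section B proves Theorem 1.
3. Section C proves Theorem 2 and the corollaries.
4. Section D proves Theorem 3.

Throughout, $\langle u,u'\rangle_n=u^\top u'/n$ and $\|u\|_n^2=\langle u,u\rangle_n$. The matrices $S$ and $Z$ have rows $s_i^\top$ and $z_i^\top$, and $K=XX^\top/n$.

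We use the standard fact that the singular values of $Z/\sqrt n$ lie in $[\sqrt\gamma-1-o_P(1),\ \sqrt\gamma+1+o_P(1)]$. In particular, with probability tending to one, the eigenvalues of $ZZ^\top/n$ and of $K$ lie between two positive constants.

## A Proof of Lemma 1

The shortest vector with margins $m$ is $X^\top\alpha/n$, where $\alpha=K^{-1}m$. Its squared norm is $\langle m,K^{-1}m\rangle_n$. Every solution has this form.

**(a)** Necessity follows from the invariance of $\mathcal L$. For sufficiency, let $\mathcal L$ be $0$ on the within-subgroup permutations of $m$ and $+\infty$ elsewhere.

**(b)** Let $g_i=g_j$, and let $m^t$, $t\in[0,1]$, run along the segment from $m$ to the vector with entries $i$ and $j$ swapped. Convexity and invariance give $\mathcal L(m^t)\le\mathcal L(m)$. Hence $\langle m^t,K^{-1}m^t\rangle_n$ is minimized at $t=0$. Its derivative there is $\frac2n(m_j-m_i)(\alpha_i-\alpha_j)$, which proves (2).

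Conversely, let $w$ be ordered. Set $\mathcal L(u)=-\min_\sigma\langle\alpha,\sigma u\rangle_n$, the minimum being over permutations within subgroups. This is a convex objective. The rearrangement inequality gives $\mathcal L(m)=-\langle\alpha,m\rangle_n=-\|w\|^2$. If $\|w'\|<\|w\|$, then $\mathcal L(Xw')\ge-w^\top w'>-\|w\|^2$.

Both characterizations consist of finitely many weak homogeneous quadratic inequalities on the row space of $X$. So they define closed cones. ∎

## B Asymptotic analysis of all convex objectives

By absorbing $M$ into $s$, we assume $M=1$ in this section.

### B.1 Preliminaries

**Gordon's inequality** [Gor85; TOH15, Theorem 3]. Let $x\mapsto v_x$ and $y\mapsto u_y$ be continuous maps from compact sets into Euclidean spaces, and let $f$ be continuous. Let $W,h_1,h_2$ be an independent standard Gaussian matrix and vectors of matching sizes. Then

$$
\mathbb P\Big\{\min_x\max_y\ u_y^\top Wv_x+f(x,y)<c\Big\}\le2\,\mathbb P\Big\{\min_x\max_y\ \|v_x\|h_1^\top u_y+\|u_y\|h_2^\top v_x+f(x,y)\le c\Big\}.
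$$

This is usually stated for identity maps. The underlying covariance comparison does not use injectivity. We call the min–max on the right the auxiliary value.

**A reference Gaussian vector.** Partition the range of $(g,s)$ into finitely many cells, each inside one subgroup. Let $\bar S$ be $S$ with each row replaced by the conditional mean of $s$ in its cell. Draw $G^\circ\sim\mathcal N(0,I_n)$ independently of the data. Let $\mathcal O$ be the set of its permutations within cells.

For a fixed partition, an independent $\mathbf G\sim\mathcal N(0,I_n)$ satisfies $\min_{G'\in\mathcal O}\|\mathbf G-G'\|_n\to0$ in probability. This follows by sorting within cells, since empirical measures converge in the Wasserstein distance $W_2$. Refining the partition slowly enough with $n$, we obtain, in probability,

$$
\min_{G'\in\mathcal O}\|\mathbf G-G'\|_n\to0,\qquad \|S-\bar S\|_F^2/n\to0,\qquad \sup_{G'\in\mathcal O}W_2\Big(\tfrac1n\sum_i\delta_{(g_i,s_i,G'_i)},\ \mathrm{Law}(g,s,G)\Big)\to0. \tag{7}
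$$

For the last claim, the case $G'=G^\circ$ is the law of large numbers. A permutation within cells moves the empirical measure by at most $2\|S-\bar S\|_F/\sqrt n$.

**Lemma 2.** *There is $\eta_n\to0$ such that, with probability tending to one, all $v\in\mathbb R^d$ and $\alpha\in\mathbb R^n$ satisfy*

$$
\min_{G'\in\mathcal O}\big\|Zv-\|v\|G'\big\|_n\le(\sqrt\gamma+\eta_n)\|v\|, \tag{8}
$$

$$
\|Z^\top\alpha\|/n\ge(\sqrt\gamma-\eta_n)\|\alpha\|_n+\min_{G'\in\mathcal O}\langle\alpha,G'\rangle_n . \tag{9}
$$

*Proof.* It suffices to treat a fixed $\eta>0$. We apply Gordon's inequality conditionally on $\mathcal O$, which is independent of $Z$. The auxiliary vectors are $\mathbf G\in\mathbb R^n$ and $h\in\mathbb R^d$.

Let $\mathcal U$ be the set of $u$ with $\|u\|_n\le\sqrt\gamma+2$ whose $\|\cdot\|_n$-distance from $\mathcal O$ is at least $\sqrt\gamma+\eta$. The problem

$$
\min_{\|v\|=1,\ u\in\mathcal U}\ \max_{\|\alpha\|_n=1}\langle\alpha,Zv-u\rangle_n
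$$

has auxiliary value $\min_{u\in\mathcal U}\|\mathbf G-u\|_n-\|h\|/\sqrt n\ge\eta-o_P(1)$, by (7). So, with probability tending to one, no unit $v$ has $Zv\in\mathcal U$. Together with the bound on $\|Z\|$, this proves (8).

The problem

$$
\min_{\|\alpha\|_n=1}\ \max_{\|v\|=1}\ \langle\alpha,Zv\rangle_n-\min_{G'\in\mathcal O}\langle\alpha,G'\rangle_n
$$

has auxiliary value at least $\|h\|/\sqrt n-\min_{G'}\|\mathbf G-G'\|_n=\sqrt\gamma-o_P(1)$. This proves (9). ∎

To prove convergence in probability, we may pass to a subsequence along which (7), Lemma 2 and the eigenvalue bounds hold almost surely. We fix such a realization. The rest of this section is deterministic.

### B.2 Every ordered interpolator is close to a state

For an ordered classifier, one vector $G'$ attains both minima in Lemma 2, up to a vanishing error. This forces equality in Cauchy–Schwarz, and no loss function is needed.

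**Lemma 3.** *Let $w_n$ be ordered interpolators with norms bounded away from $0$ and $\infty$. Along a subsequence, $(\theta_n,q_n)\to(\theta,q)$ for a state $(\theta,q,\psi)$. Moreover, the empirical law of $(g_i,m_i,\alpha_i)$ converges weakly to the law of $\big(g,\ T+\psi_g(T),\ \psi_g(T)/(\gamma-b)\big)$.*

*Proof.* We suppress the index $n$. We have $\theta=S^\top\alpha/n$, $v=Z^\top\alpha/n$ and $m=S\theta+Zv$. By the eigenvalue bounds, $\|\alpha\|_n$ and $q$ are bounded away from $0$ and $\infty$. So is $\chi:=\sqrt\gamma\,q/\|\alpha\|_n$.

*Step 1: one rearrangement serves both bounds.* Sort each cell by increasing $m_i-\alpha_i$. By (2), $m$ is then nondecreasing and $\alpha$ is nonincreasing. Let $G'\in\mathcal O$ be increasing in this order.

The vector $\bar S\theta$ is constant on cells. By the rearrangement inequality, $G'$ therefore minimizes both $\|m-\bar S\theta-qG'\|_n$ and $\langle\alpha,G'\rangle_n$ over $\mathcal O$. Put $\xi=Zv-qG'$. Since $\|m-\bar S\theta-Zv\|_n\to0$, Lemma 2 gives

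$$
\|\xi\|_n\le\sqrt\gamma\,q+o(1),\qquad q\ge\sqrt\gamma\,\|\alpha\|_n+\langle\alpha,G'\rangle_n-o(1).
$$

Because $\langle\alpha,Zv\rangle_n=q^2$, we get

$$
\langle\alpha,\xi\rangle_n=q\big(q-\langle\alpha,G'\rangle_n\big)\ge\sqrt\gamma\,q\|\alpha\|_n-o(1).
$$

Hence $\|\xi-\chi\alpha\|_n^2\le\gamma q^2-2\gamma q^2+\gamma q^2+o(1)=o(1)$. With $T'=S\theta+qG'$, this reads

$$
\|m-\chi\alpha-T'\|_n\to0. \tag{10}
$$

*Step 2: the functions $\psi_g$.* Put $t_i=m_i-\chi\alpha_i$. Within a subgroup, (2) gives $(m_i-m_j)(t_i-t_j)\ge(m_i-m_j)^2$. So $t_i\mapsto m_i$ is well defined, nondecreasing and $1$-Lipschitz. It is nonnegative because $w$ interpolates.

Extend this map linearly between the points and by constants outside them. Subtracting the identity gives an admissible $\psi_g$ with $\psi_{g_i}(t_i)=\chi\alpha_i$. Write $\psi(T')=(\psi_{g_i}(T'_i))_i$. Then (10) implies $\|\chi\alpha-\psi(T')\|_n\to0$.

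We now use, in turn, the formula for $\theta$, the definition of $\chi$, and the identity $q^2=\langle\alpha,qG'+\xi\rangle_n$. They give

$$
\chi\theta=\tfrac1nS^\top\psi(T')+o(1),\qquad \gamma q^2=\|\psi(T')\|_n^2+o(1),\qquad \chi q=\langle\psi(T'),G'\rangle_n+\gamma q+o(1). \tag{11}
$$

*Step 3: the limit.* Each subgroup contains a positive fraction of the sample, hence an index with $|t_i|+|\alpha_i|=O(1)$. So $\psi_g(0)$ is bounded. By Arzelà–Ascoli, along a subsequence $\theta,q,\chi$ converge and each $\psi_g$ converges locally uniformly to an admissible function.

The integrands in (11) converge locally uniformly and are bounded by $C(1+\|s\|^2+G^2)$. By (7), their averages converge to the corresponding expectations. Gaussian integration by parts gives $\mathbb E[\psi_g(T)G]=-bq$, so the third equation yields $\chi=\gamma-b$. The first two equations are then (3). The last claim follows from (7), (10) and Step 2. ∎

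### B.3 Proof of Theorem 1

**Matching states.** For losses $\ell_g$, let $\Gamma_g=\{(u,\alpha):-\alpha\in\partial\ell_g(u)\}$. This set is closed and nonempty, and any two of its points satisfy $(u-u')(\alpha-\alpha')\le0$.

For a state, put $U=T+\psi_g(T)$ and $A=\psi_g(T)/(\gamma-b)$. Say that the state *matches* $\ell$ if $(U,A)\in\Gamma_g$ almost surely. Since $T$ has full support given $g$, this is equivalent to the proximal identity in part (b).

From (3), $\mathbb E[As]=\theta$ and $\mathbb E[AG]+\sqrt\gamma\,\|A\|_{L^2}=q$. For a second state, marked by tildes, Cauchy–Schwarz gives

$$
\mathbb E[\tilde UA]=\tilde\theta^\top\theta+\tilde q\,\mathbb E[AG]+\mathbb E[\tilde\psi_g(\tilde T)A]\le\tilde\theta^\top\theta+\tilde qq,
$$

with equality when the two states coincide. If both match $\ell$, then

$$
0\ge\mathbb E[(U-\tilde U)(A-\tilde A)]\ge\|\theta-\tilde\theta\|^2+(q-\tilde q)^2. \tag{12}
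$$

So all matching states share the same pair $(\theta,q)$.

**Part (b).** Since $X$ is onto, the minimizer of (4) satisfies $w=X^\top\alpha/n$ with $(m_i,\alpha_i)\in\Gamma_{g_i}$. It is therefore ordered, and it interpolates.

Fix one point of each $\Gamma_g$, and list these points by example as vectors $u^\circ,\alpha^\circ\in\mathbb R^n$. Then $\langle K\alpha-u^\circ,\alpha-\alpha^\circ\rangle_n\le0$, so $\|\alpha\|_n$ and $\|w\|$ are bounded. Some $\Gamma_g$ is at positive distance from $(0,0)$, so $\|w\|$ is also bounded away from zero.

By Lemma 3 and the closedness of $\Gamma_g$, every limit point of $(\theta,q)$ comes from a matching state. By (12), there is only one limit point.

Conversely, take any state. The set $\{(t+\psi_g(t),-\psi_g(t)/(\gamma-b)):t\in\mathbb R\}$ is a complete nondecreasing curve in the plane. Every such curve is the graph of the subdifferential of a closed proper convex function $\ell_g$ [Roc70, Theorem 24.3]. The domain of $\ell_g$ lies in $[0,\infty)$, because $t+\psi_g(t)\ge0$.

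The state matches these losses. They are not all minimized at $0$, since otherwise (12) would apply with all tilde quantities equal to zero and give $q=0$.

**Part (a).** By Lemmas 1 and 3, the largest distance from $\{(\theta,q):w\in\mathcal W_n^{\rm cvx}\}$ to $\mathcal A$ tends to zero. For the other direction, apply part (b) to each point of an arbitrarily fine finite net of the bounded set $\mathcal A$. ∎

## C Optimal losses and rare subgroups

### C.1 A one-dimensional lemma

**Lemma 4.** *Let $T\sim\mathcal N(\tau,\sigma^2)$ with $\sigma>0$. Let $\psi$ be admissible, with $a=\mathbb E\psi(T)$ and $b=-\mathbb E\psi'(T)$.*

*(i) $b\ge Q((\tau+a)/\sigma)$.*

*(ii) There is a function $\phi(t)=\max(c-\beta t,-t)$, with $\beta\in[0,1]$ and $c\in[-\infty,\infty)$, that has the same $a$ and $b$ and satisfies $\mathbb E\phi^2\le\mathbb E\psi^2-\mathbb E(\psi-\phi)^2$.*

*(iii) If only $a$ is to be preserved, (ii) holds with $\beta=0$.*

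*Proof.* The function $u(t)=t+\psi(t)$ is nonnegative, nondecreasing and $1$-Lipschitz. If $\mathbb Eu=0$, then $\psi(t)=-t$, and we take $\beta=0$ and $c=-\infty$.

Otherwise let $u_\beta(t)=(c_\beta+(1-\beta)t)_+$, where $c_\beta$ is determined by $\mathbb Eu_\beta=\mathbb Eu$. The constant $c_\beta$ is continuous in $\beta\in[0,1]$.

The difference $u-u_0$ is nonnegative where $u_0=0$, and it is nonincreasing thereafter. It has mean zero, so its covariance with $T$ is nonpositive. Integration by parts gives

$$
\mathbb Eu_1'=0\le\mathbb Eu'\le\mathbb Eu_0'.
$$

Also $c_0\le a$, since $\tau+a=\mathbb E(T+c_0)_+\ge\tau+c_0$. Hence $b=1-\mathbb Eu'\ge\mathbb P\{T<-c_0\}\ge\mathbb P\{T<-a\}$, which is (i).

For (ii), use continuity to choose $\beta$ with $\mathbb Eu_\beta'=\mathbb Eu'$. For (iii), choose $\beta=0$. Put $\phi(t)=u_\beta(t)-t$. In both cases $\psi-\phi$ is orthogonal to $c_\beta-\beta T$, so

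$$
\mathbb E[\phi\,(\psi-\phi)]=\mathbb E[(\phi-c_\beta+\beta T)(\psi-\phi)]\ge0 .
$$

The inequality holds because the first factor is nonnegative, and it is positive only where $\phi=-T\le\psi$. Expanding $\mathbb E\psi^2$ around $\phi$ finishes the proof. ∎

### C.2 Proof of Theorem 2

Fix $\theta$ and the numbers $(a_g,b_g)$ of the given state. Consider pairs $(\tilde q,\tilde\psi)$ with $0<\tilde q\le q$ and admissible $\tilde\psi_g$. Call such a pair *feasible* if, at $\tilde T=\theta^\top s+\tilde qG$, it reproduces $(a_g,b_g)$ and satisfies

$$
\mathbb E\,\tilde\psi_g(\tilde T)^2\le\gamma\tilde q^2. \tag{13}
$$

By (5), every feasible pair satisfies the first equation in (3). Since $\theta\ne0$, Cauchy–Schwarz and (13) bound $\tilde q$ away from zero. By Arzelà–Ascoli and the identity $b_g=-\mathbb E_g[\tilde\psi_g(\tilde T)G]/\tilde q$, there is a smallest feasible value $q^\circ\le q$.

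Every feasible pair $(q^\circ,\tilde\psi)$ has equality in (13), and so it defines a state. To see this, suppose the inequality were strict. For $\tilde q$ slightly below $q^\circ$, consider

$$
t\mapsto\mathbb E\,\tilde\psi_g\Big(t+\sqrt{(q^\circ)^2-\tilde q^2}\;G\Big).
$$

These functions are admissible and reproduce $(a_g,b_g)$ at $\tilde q$. By Jensen's inequality their second moment is no larger. So $\tilde q$ would be feasible, a contradiction.

Replacing each $\tilde\psi_g$ by the function from Lemma 4(ii) preserves feasibility, and hence preserves equality in (13). It follows that every feasible pair at $q^\circ$ already has the form

$$
\tilde\psi_g(t)=\max(c_g-\beta_gt,\,-t). \tag{14}
$$

For $\beta_g<1$ and finite $c_g$, this state matches the loss in (6) with

$$
\omega_g=\frac{\beta_g}{(\gamma-b)(1-\beta_g)},\qquad \nu_g=\frac{c_g}{(\gamma-b)(1-\beta_g)}.
$$

In the remaining cases, the margins of the subgroup are fixed at $(c_g)_+$. Theorem 1(b) now gives part (a).

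The function $(\delta_g-t)_+$ with $\delta_g>0$ is not of the form (14). So $q\ne q^\circ$ for a GS-SVM, which is part (b).

Under the assumptions of (c), equation (5) reduces to $\gamma\theta=\sum_gp_ga_g\mu_g$, which does not involve the $b_g$. Repeat the argument preserving only the $a_g$, and use Lemma 4(iii). ∎

### C.3 Two elementary facts

**Fact A.** *Let $q>0$ and $0<\varepsilon\le\frac12$. If $\frac12\big[Q(\frac{t+D}q)+Q(\frac{t-D}q)\big]<\frac12-\varepsilon$, then $t>0$ and $\max(q,|D|)\le t/\varepsilon$.*

For $t\le0$ the left side is at least $\frac12$. For $t>0$ it equals $\frac12-\frac12\mathbb P\{|D+qG|<t\}$, so this probability exceeds $2\varepsilon$. The density of $qG$ at $x$ is at most $\min\{1/(2q),1/(4|x|)\}$. Hence the probability is at most $t/q$, and it is at most $t/|D|$ when $|D|\ge2t$. The claim follows.

**Fact B.** *Undersampling with minority prior $p<1/2$ gives an i.i.d. sample from the balanced mixture, with ratio $\gamma'=\gamma/(2p)$. The limit $(\theta,q)$ of its SVM satisfies $q^2\le2p/(1-2p)$. Moreover, for some $0<\lambda\le\gamma'/M^2$, the vector $\theta$ minimizes*

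$$
\mathbb E_{\rm bal}(1-\theta^\top s-qG)_+^2+\lambda\|\theta\|^2. \tag{15}
$$

Apply Theorem 1(b) conditionally on the retained sample size. The state has $\psi_g(t)=(1-t)_+$. The first equation in (3) is then the optimality condition for (15). Comparing with $\theta=0$ and using the second equation gives $\gamma'q^2\le1+q^2$, which implies the bound on $q$.

### C.4 Proofs of the corollaries

**Corollary 1.** The function $h(t)=\mathbb E\psi_g(t+qG)$ is $1$-Lipschitz, so $\mathrm{Var}_g\,h(\theta^\top s)\le\theta^\top\Sigma_g\theta$. Since $e_g=p_g\mathrm{Cov}_g(h(\theta^\top s),s)$, Cauchy–Schwarz gives the first bound. The second follows from $p_ga_g^2\le p_g\mathbb E_g\psi_g^2\le\gamma q^2$. ∎

**Corollary 2.** We may assume $p\le1/2$, and we rescale so that $\|\theta\|^2+q^2=1$. Equation (5) reads

$$
(\kappa I+pb_2\Sigma)\theta=\bar a\mu,\qquad \kappa=\lambda+(1-p)b_1,\qquad \bar a=(1-p)a_1+pa_2 .
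$$

We claim that $\kappa\ge c(\mu,\Sigma)>0$. This is clear if $\lambda\ge1$. Otherwise $|\bar a|\le(2+\|\Sigma\|)/\|\mu\|$. Admissibility gives $a_2\ge-\|\mu\|$, so $a_1\le C$. Lemma 4(i) then gives $b_1\ge Q(\|\mu\|+C)$, which proves the claim.

Hence $\theta$ is a scalar multiple of $\mu+O(p)$. If $\theta=0$, then $\mathcal R_2=1/2$. Otherwise $\mathcal R_2\ge Q(|\theta^\top\mu|/\sqrt{\theta^\top\Sigma\theta})$, and the bound follows. ∎

**Corollary 3.** Here $s=(y,yu)$ and $\theta=(\theta_0,\theta_1)$. Also $\lambda\le\pi$, and (5) reads

$$
\lambda\theta_0=\pi a_+-(1-\pi)a_-,\qquad(\lambda+b)\theta_1=\mu\big(\pi a_++(1-\pi)a_-\big). \tag{16}
$$

*The case $\gamma\pi\to0$.* Rescale so that $\theta_1^2+q^2=1$. Then $\mathcal R_\pm=Q(\theta_1\mu\pm\theta_0)$. Suppose the balanced error stays below $1/2-\varepsilon$ along a sequence. Fact A gives $\theta_1\mu\ge\varepsilon$ and $|\theta_0|\le\mu/\varepsilon$.

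Corollary 1 gives $\pi a_+\to0$, so $a_-\to0$ by the first equation in (16). Lemma 4(i) keeps $b_-$, and hence $b$, bounded away from zero. The second equation then forces $\theta_1\to0$, a contradiction. Thus the lower limit of the infimum is at least $1/2$. The state constructed next exists for all parameters and has error below $1/2$, so the limit equals $1/2$.

*The case $\gamma\pi\to\infty$.* Take $\theta=(0,1)$ and $\psi_\pm(t)=a_\pm+\mu-t$, with

$$
\pi a_+=(1-\pi)a_-=\bar a:=\frac{1+\lambda}{2\mu}.
$$

Then $b=1$ and (16) holds. The second equation in (3) becomes $(\gamma-1)q^2=1+\bar a^2/(\pi(1-\pi))$. So $q\to0$, and the balanced error tends to the Bayes value $Q(\mu)$.

*Undersampling.* In Fact B we have $\lambda\le1/2$ and $q\to0$. The function (15) is strictly convex and even in $\theta_0$, so $\theta_0=0$. Along $\theta_1$, its derivative at zero is at most $-2\mu$, and its second derivative is at most $2(2+\mu^2)$. Thus $\theta_1\ge\mu/(2+\mu^2)$, and both errors tend to $Q(\mu)$. ∎

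## D Arbitrary objectives: proof of Theorem 3

### D.1 The distribution

Let $L=(600/\varepsilon)^2$. We take $H\ge4/\varepsilon$ large enough for Section D.4, and then $p_0\le\min\{1/4,\ L/(40H^2)\}$ small enough for that section. Define

$$
P_1:\ s=\begin{cases}(1,0)&\text{with probability }1-1/L,\\(1,-L)&\text{with probability }1/L,\end{cases}\qquad\quad P_2:\ s=(1+H\zeta,\,-H\zeta),\quad\zeta=\pm1\text{ uniform}.
$$

Majority examples with $s=(1,-L)$ are called *exceptions*. On the minority,

$$
\theta^\top s=\theta_1+D\zeta,\qquad D=H(\theta_1-\theta_2).
$$

We also write $\zeta\in\mathbb R^n$ for the vector of minority signs, extended by zero on the majority.

### D.2 A symmetry lemma

For $r\in\mathbb R^n$, define the cost of memorizing $r$ by

$$
c(r)=\min\{\|v\|^2:Zv=r\}=\langle r,Br\rangle_n,\qquad B=(ZZ^\top/n)^{-1}.
$$

Let $\Pi$ be the group of permutations that preserve each subgroup and the set of exceptions. It has at most six orbits on the indices. Put

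$$
\Phi(\rho,D)=\min_{\sigma\in\Pi}c(\sigma\rho-D\zeta).
$$

**Lemma 5.** *For every fixed $R$,*

$$
\sup_{\|\rho\|_n\le R,\ |D|\le H}|\Phi(\rho,D)-\Phi(\rho,-D)|\to0\quad\text{in probability.}
$$

*Proof.* Condition on the labels, groups and signals. Choose a constant $C$ such that $\|B\|\le C^2$ with probability tending to one. Define

$$
N(r)=\min_{\|v\|\le C(R+H)}\big(\|v\|+C\|Zv-r\|_n\big),\qquad F(\rho,u)=\min_{\sigma\in\Pi}N(\sigma\rho-u).
$$

Suppose $\|B\|\le C^2$ and $\|r\|_n\le R+H$. Then $N(r)=\sqrt{c(r)}$. Indeed, the minimum-norm solution of $Zv=r$ is feasible, and the triangle inequality gives $\sqrt{c(r)}\le\|v\|+C\|Zv-r\|_n$ for every $v$. So, on this event, $\Phi(\rho,D)=F(\rho,D\zeta)^2$ and $F$ is bounded over the stated range.

The function $F$ is $C$-Lipschitz in $\rho$ and in $u$ for $\|\cdot\|_n$. It is $O(n^{-1/2})$-Lipschitz in $Z$ for the Frobenius norm. By Gaussian concentration, for each fixed $(\rho,u)$,

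$$
\mathbb P\{|F-\mathbb E_ZF|>\eta\}\le2e^{-c_0\eta^2n}.
$$

Round $D$ and the entries of $\rho$ to multiples of $\eta$. Since $|\rho_i|\le R\sqrt n$, each rounded entry has $O(\sqrt n)$ possible values. The function $F$ depends on $\rho$ only through the number of occurrences of each value in each orbit. There are therefore only $\exp(O(\sqrt n\log n))$ distinct cases. A union bound, followed by $\eta\to0$, shows that $F(\rho,D\zeta)-\mathbb E_ZF(\rho,D\zeta)\to0$ in probability, uniformly in $(\rho,D)$.

The rows of $Z$ are exchangeable, so $\mathbb E_ZF(\rho,\sigma u)=\mathbb E_ZF(\rho,u)$ for all $\sigma\in\Pi$. In each minority subgroup, the two signs occur in asymptotically equal proportions. Hence some $\sigma\in\Pi$ satisfies $\|\sigma\zeta+\zeta\|_n=o_P(1)$. The expectations at $D$ and at $-D$ thus differ by $o_P(1)$, uniformly. ∎

### D.3 Proof of part (a)

All estimates below hold on one event of probability tending to one, which does not depend on $w$.

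Suppose $w\in\mathcal W_n$ has minority error below $1/2-\varepsilon$. It lies in the row space of $X$, so $q>0$. By Fact A and Lemma 1, we may rescale it so that

$$
\theta_1=1,\qquad q\le1/\varepsilon,\qquad|D|\le1/\varepsilon\le H/4 .
$$

Then $\theta_2\in[3/4,5/4]$. Consider the competitor $\theta'=(1,\theta_2-\frac12)$. It satisfies $\|\theta'\|<\|\theta\|$, and its minority spread $D'=D+H/2$ lies in $[\,|D|,H]$. We will find $\sigma\in\Pi$ with $c(\sigma m-S\theta')<q^2$.

*Step 1: the saving on the exceptions.* Let $r=m-S\theta=Zv$, so that $c(r)\le q^2$. Let $e$ equal $L/2$ on the exceptions and $0$ elsewhere.

On an exception, interpolation gives $r_i\ge L\theta_2-1\ge L/2$. Hence $\langle r,e\rangle_n\ge\|e\|_n^2$. Also $\|e\|_n^2\to(1-p)L/4$. Together with the bound on $\|Z\|$, these facts give

$$
\frac{200}{\varepsilon}=\frac{\sqrt L}3\le\|e\|_n\le\|r\|_n\le\frac{2\sqrt\gamma}{\varepsilon}.
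$$

If $\sqrt\gamma<100$, this is already a contradiction. Otherwise the singular value bounds give $\|\gamma B-I\|\le3/\sqrt\gamma$. Therefore

$$
\begin{aligned}
\gamma\big(c(r-e)-c(r)\big)&=\langle e-2r,\gamma Be\rangle_n\\
&\le-\|e\|_n^2+\frac9{\sqrt\gamma}\|r\|_n\|e\|_n\\
&\le-\|e\|_n^2+\frac{18}{\varepsilon}\|e\|_n\ \le\ -\frac L{10}.
\end{aligned}\tag{17}
$$

*Step 2: the cost of spreading the minority.* Put $f=S\theta+e-D\zeta$. This vector equals $1$ off the exceptions and is constant on them, so it is $\Pi$-invariant. Also $S\theta'=f+D'\zeta$.

Let $\rho=m-f=r-e+D\zeta$. Then $\|\rho\|_n\le4\sqrt\gamma/\varepsilon+H$, and

$$
\Phi(\rho,D)\le c(r-e),\qquad\Phi(\rho,D')=\min_{\sigma\in\Pi}c(\sigma m-S\theta').
$$

The function $t\mapsto\Phi(\rho,t)-t^2c(\zeta)$ is a minimum of affine functions, so it is concave. Since $|D|\le D'\le H$, it follows that

$$
\min\{\Phi(\rho,D'),\Phi(\rho,-D')\}\le\Phi(\rho,D)+H^2c(\zeta).
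$$

Moreover $c(\zeta)\le2p/\gamma$, because $\|\zeta\|_n^2\to p$ and $\|\gamma B\|\le1.03$. Lemma 5 and (17) now yield

$$
\Phi(\rho,D')\le q^2-\frac L{10\gamma}+\frac{2pH^2}\gamma+o_P(1)\le q^2-\frac L{20\gamma}+o_P(1)<q^2 .
$$

So there are $\sigma\in\Pi$ and $v'$ with $S\theta'+Zv'=\sigma m$ and $\|v'\|<q$. The classifier $(\theta'/M,v')$ has smaller norm than $w$, and it has the same margins up to a permutation within subgroups. This contradicts Lemma 1(a). ∎

### D.4 Proof of parts (b) and (c)

Consider the balanced squared-hinge risk $\mathbb E_{\rm bal}(1-\theta^\top s)_+^2$. Where all four possible scores $\theta^\top s$ are below $1$, twice this risk equals

$$
\Big(2-\frac1L\Big)(1-\theta_1)^2+\frac1L\Big(1+(L-1)\theta_1-\frac{LD}H\Big)^2+D^2 .
$$

As $H\to\infty$, the minimizer of this strictly convex quadratic tends to $(\theta_1,D)=(1/L,0)$. Fix $H$ large enough that, at the minimizer $\theta^\circ$,

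$$
\text{the three non-exceptional scores lie in }\Big(\frac1{2L},1\Big),\ \text{ and the exceptional score lies in }(-2,0). \tag{18}
$$

The risk is convex and agrees with half the quadratic near $\theta^\circ$. So $\theta^\circ$ is its unique minimizer.

Let $M\ge\sqrt\gamma/p$. In Fact B we have $\lambda\le p/2$ and $q^2\le2p/(1-2p)$, uniformly in $\gamma$ and $M$. As $(q,\lambda)\to0$, the convex functions (15) converge locally uniformly to the balanced risk, so their minimizers converge to $\theta^\circ$.

Hence, for $p_0$ small enough, the undersampled SVM satisfies (18) with probability tending to one. Any classifier that satisfies (18) has both errors at most

$$
\frac1L+Q\Big(\frac1{2Lq}\Big). \tag{19}
$$

This is below $\varepsilon$ once $q$ is small, which proves (b).

For (c), keep this $\theta$, and let $v$ be the minimum-norm solution of $Zv=(\mathbf 1-S\theta)_+$ on the full sample. All training margins are then at least $1$. By (18), the entries of the right side are at most $3$. So $q\le3/(\sqrt\gamma-1)+o_P(1)$, and (19) is below $\varepsilon$ for $\gamma\ge\gamma_0(\varepsilon)$. ∎
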